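# Noise Thresholds for Annealing Rules with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr and Pflug proved that Simulated Annealing finds the global optimizers of a noisy cost function if the standard deviation $\sigma_k$ of the noise in step $k$ is $O(k^{-\gamma})$ with $\gamma>1$. We determine how far this condition can be weakened when the acceptance rule may be redesigned but storage remains restricted. A rule may use the step number, fresh observations at the current solution and at one random neighbor, and a register with $w$ values. It does not see the names of the solutions. For normal noise with an arbitrary known sequence $\sigma_k>0$, a rule that converges on all finite connected instances exists if and only if $\sum_k\exp(-\lambda\sigma_k^{2/(2w-1)})=\infty$ for every $\lambda>0$. The critical noise level is thus $(\log k)^{w-1/2}$. For $w=1$, we also obtain the exact criterion for symmetric noise known only through a bound on its peakedness, and the sharp exponent of the worst-case error at a given horizon under normal noise of constant variance.

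**Key words:** Simulated Annealing, noisy cost functions, finite memory, peakedness, lower bounds.

## 1 Introduction

Simulated Annealing (Kirkpatrick, Gelatt and Vecchi [13]) attacks the problem

$$\underset{i\in S}{\text{Minimize}}\quad f(i)$$

by a random walk on a graph with node set $S$. An *instance* consists of a real cost function $f$ and a connected undirected graph without loops on $n\ge2$ nodes. We write $S_i$ for the set of neighbors of $i$ and $S_{opt}$ for the set of minimizers. In stochastic optimization, step $k$ only has access to the values

$$\tilde f_k(i)=f(i)+\epsilon_{ik},$$

where the noise variables $\epsilon_{ik}$ are independent and centered.

Gutjahr and Pflug [10] proved that the algorithm still converges if the noise is normal with standard deviation $O(k^{-\gamma})$, $\gamma>1$. They extended this to symmetric noise that is more peaked than such a normal law. They also noted that their algorithm fails at constant variance, and that, in contrast to a method of Roenko [15], it stores only the current solution and a neighbor.

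This raises the question of how much noise *any* algorithm with so little storage can tolerate. We consider all algorithms of the following form:

```
procedure FiniteMemoryAnn
begin
    i := i_start;  u := 1;
    for k := 1, 2, ... do
    begin
        draw j uniformly from S_i;
        x := observed cost of i;  y := observed cost of j;
        (move, u) := A_k(u, x, y);
        if move then i := j
    end
end.
```

Here,

- $u\in\{1,\dots,w\}$ is the content of a register;
- the $A_k$ are arbitrary measurable, possibly randomized, maps which do not depend on the instance;
- the step counter $k$ is free of charge, as it is in any cooling schedule.

We call $(A_k)$ a *rule of width $w$*. Simulated Annealing with a given schedule has width one. Let $I_k$ be the current solution after step $k$. A rule is *convergent* if $P(I_k\in S_{opt})\to1$ for every instance and every initial distribution.

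Our main result, Theorem 3.1, concerns $\mathcal N(0,\sigma_k^2)$ noise with known $\sigma_k>0$. A convergent rule of width $w$ exists if and only if

$$\sum_{k=1}^\infty\exp\left(-\lambda\,\sigma_k^{2/(2w-1)}\right)=\infty\qquad\text{for all }\lambda>0.\tag{1}$$

No regularity of the sequence $\sigma_k$ is assumed. The criterion plays the role for the noise that Hajek's series [11] plays for the temperature. With the storage used in [10], the noise may therefore grow like $o(\sqrt{\log k})$, but not like $\sqrt{\log k}$. Each further register value gains exactly one factor $\log k$.

For width one, Theorem 4.1 gives the exact criterion for the peakedness classes of [10], with arbitrary reference laws. Theorem 5.1 treats the finite-time question raised in [10], for width one and constant normal noise. If the best and second best costs differ by $\delta$, the optimal worst-case error at a given horizon $N$ is $\exp(-(2+o(1))(\delta/\sigma)\sqrt{\log N})$. All lower bounds hold for every rule of the given width. The matching upper bounds use modified acceptance rules.

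For the unmodified algorithm, Gelfand and Mitter [9] tied the decay of normal noise to the temperature, and Bouttier and Gavra [3] allowed any polynomial decay for bounded observations. These are sufficient conditions, and they require vanishing noise. Ceperley and Dewing [6] showed that a penalty in the acceptance formula restores detailed balance under normal noise of known variance; see also Ball, Fink and Bowler [1]. We use the penalty idea in Sections 4 and 5.

Testing with a clock and finite memory goes back to Cover [8], and lower bounds from bounded likelihood ratios to Hellman and Cover [12]. Technically closest to Section 3 is the *coin problem* of Brody and Verbin [4]. Steinberger [16] showed that a machine with $W$ states cannot detect a bias below order $(\log N)^{2-W}$ in $N$ tosses. Cohen, Ganor and Raz [7] extended this to dependent tosses. Our nested tests are the AND/OR amplification familiar from this literature. Its lower bounds, however, do not give (1). They use one bias bound for all steps, and already on two solutions they would count $W=2w$ states. Our main tool, Lemma 3.2, is an inequality with a separate weight for each step, which we can apply with $w$ in place of $2w$.

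## 2 Convergence of Slowly Moving Chains

We first collect two tools for proving convergence and one for disproving it. Define distributions on $S$ by

$$\pi_\beta(i)\propto|S_i|\,e^{-\beta f(i)},\qquad q^*=\lim_{\beta\to\infty}\pi_\beta .$$

The distribution $q^*$ is concentrated on $S_{opt}$. It is uniform there if all neighborhoods have the same size. Constants in $O(\cdot)$ may depend on the instance.

**Lemma 2.1.** Let $Q$ be a matrix with zero row sums whose off-diagonal entries lie in $[1/B,B]$ on the edges and vanish elsewhere. Put $g=(2nB^2)^{-n}$. On the row vectors with sum zero there is a norm $|\cdot|$ such that $\|x\|_1\le|x|\le2\|x\|_1$ and

$$|x(\mathrm{Id}+\kappa Q)|\le(1-\kappa g)\,|x|\qquad\text{for }0\le\kappa\le 1/(2nB).$$

**Proof.** The matrix $A=\mathrm{Id}+Q/(2nB)$ is stochastic, and its diagonal and edge entries are at least $1/(2nB^2)$. So all entries of $A^n$ are at least $g$, and $\|xA^n\|_1\le(1-g)\|x\|_1$. With $\theta=1-g/n$, this gives $\|xA^t\|_1\le2\theta^t\|x\|_1$ for all $t\ge0$. Set $|x|=\sup_{t\ge0}\theta^{-t}\|xA^t\|_1$. Then $|xA|\le\theta|x|$, and the claim follows from $\mathrm{Id}+\kappa Q=(1-2nB\kappa)\mathrm{Id}+2nB\kappa A$. □

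**Lemma 2.2.** Fix $\alpha\in[0,1]$. Let the transitions of a Markov chain on $S$ be divided into consecutive finite stages $m=1,2,\dots$. Suppose that for all large $m$, each transition matrix $P$ of stage $m$ allows moves only to neighbors and satisfies

$$P_{ij}=\kappa\,(1+\eta_{ij})\,|S_i|^{-1}e^{m\alpha f(i)-m(1-\alpha)f(j)}\qquad(j\in S_i).\tag{2}$$

Here $\kappa\in[0,e^{-m^2}]$ and $\eta_{ij}\in[-e^{-m^2},e^{-m^2}]$ may vary between transitions, and the numbers $\kappa$ of the stage add up to at least $e^{m^2}$. Then the distribution of the chain converges to $q^*$.

**Proof.** Let $Q$ have zero row sums and the off-diagonal entries (2) with $\kappa=1$, $\eta_{ij}=0$. Detailed balance gives $\pi_mQ=0$. Lemma 2.1 applies with $B=ne^{m\max|f|}$, so $g\ge e^{-O(m)}$, and $\kappa\le1/(2nB)$ for large $m$.

Each row of $P-\mathrm{Id}-\kappa Q$ has sum zero and $\ell^1$-norm at most $2\kappa Be^{-m^2}$. Hence, for every distribution $q$,

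$$|qP-\pi_m|\le(1-\kappa g)\,|q-\pi_m|+\kappa g\rho_m,\qquad\rho_m:=4Be^{-m^2}/g\to0 .$$

Let $q^{(m)}$ be the distribution at the start of stage $m$. Every distribution $q$ within the stage satisfies

$$\|q-\pi_m\|_1\le\rho_m+2\,\|q^{(m)}-\pi_m\|_1\prod(1-\kappa g),\tag{3}$$

where the product runs over the transitions made so far in the stage. At the end of the stage, the product is at most $\exp(-ge^{m^2})\to0$. Thus $q^{(m+1)}\to q^*$. Inserting this into (3) gives convergence within the stages as well. □

The *triangle with gap $\delta$* consists of three mutually adjacent solutions with costs $0,\delta,\delta$. Consider a rule of width one on it, with the same noise law at all three solutions. Let $a_k$ be the probability that a proposed downhill move is accepted in step $k$, and let $b_k$ be the same probability for an uphill move.

**Lemma 2.3.** Suppose that $b_k\ge ca_k-r_k$ for $k_0<k\le N$, where $0<c\le1/2$ and $r_k\ge0$. Then

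$$P(I_N\notin S_{opt}\mid I_{k_0}\notin S_{opt})\ge c-\sum_{k=k_0+1}^N r_k .$$

**Proof.** The conditional error probabilities $e_k$ satisfy $e_{k_0}=1$ and

$$e_k=e_{k-1}(1-a_k/2)+(1-e_{k-1})b_k\ge G(e_{k-1})-r_k,$$

where $G(e)=e(1-a_k/2)+(1-e)ca_k$. This affine function has slope in $[0,1]$, and $G(c)=c+ca_k(1/2-c)\ge c$. So $e_{k-1}\ge c-R$ with $R\ge0$ implies $e_k\ge c-R-r_k$. □

## 3 Convergence under Normal Noise

In this section, $\epsilon_{ik}$ is $\mathcal N(0,\sigma_k^2)$-distributed with $\sigma_k>0$, and $\Phi$ denotes the standard normal distribution function. The theorem rests on three lemmata. The first supplies the construction, and the other two the lower bound.

**Lemma 3.1.** Fix $w,m\ge1$. For every large integer $L$ there are a number $s\ge L^{w-1/2}/m$ and a test with the following properties. The test reads a fixed number, at most $e^{2(w-1)L}$, of independent $\mathcal N(x,s^2)$ observations. It uses a clock and a register with $w$ values. It succeeds with probability

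$$e^{-L}e^{mx}(1+o(1))\qquad(L\to\infty),$$

uniformly in $|x|\le m$.

**Proof.** Define $z$ by $\Phi(-z)=e^{-L}$, so that $z\sim\sqrt{2L}$. Put $s=zL^{w-1}/m$ and $t=\lceil Le^L\rceil\le e^{2L}$.

A test of level $0$ reads one observation $X$ and succeeds if $(-1)^{w-1}X>sz$. A test of level $r\ge1$ runs $t$ tests of level $r-1$ in succession and succeeds if none of them does. Level $0$ needs one register value. Each further level needs one more value, which records that a subtest has succeeded and is held until the test ends. We use level $w-1$.

Write the success probability at level $r$ as $e^{-L-y_r}$. We claim that, uniformly in $|x|\le m$,

$$y_r=(-1)^{w-r}L^{r+1-w}\,(mx+o(1))\qquad(0\le r\le w-1).\tag{4}$$

At level $0$ the probability is $\Phi(-z+(-1)^{w-1}x/s)$. The derivative of $-\log\Phi(-v)$ is asymptotic to $v$ as $v\to\infty$, and $x/s\to0$. This gives (4) for $r=0$.

For $1\le r\le w-1$, induction gives $y_{r-1}=O(1/L)$, and

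$$L+y_r=-t\log\left(1-e^{-L-y_{r-1}}\right)=Le^{-y_{r-1}}\left(1+O(e^{-L})\right).$$

Hence $y_r=-Ly_{r-1}(1+O(1/L))+O(Le^{-L})$, which proves (4). The case $r=w-1$ is the assertion. □

The next lemma says that a process with few values and little drift cannot move much. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_N$ be finite $\sigma$-fields, with null atoms discarded. Write $E_k$ for the conditional expectation given $\mathcal F_k$, and $E_{-1}=E$. For an adapted sequence $X=(X_0,\dots,X_N)$, put $X_{-1}=X_{N+1}=0$ and

$$\Delta X_k=X_k-X_{k-1},\qquad d_k(X)=E|E_{k-1}\Delta X_k|,\qquad\|X\|=\sum_{k=0}^{N+1}d_k(X).$$

This norm is a version of the mean variation of a quasimartingale (Rao [14]). Let $d_k^+(X)=E(E_{k-1}\Delta X_k)^+$. Since the increments add up to zero,

$$\|X\|=2\sum_kd_k^+(X),\qquad|EX_k|\le\|X\|.\tag{5}$$

Moreover,

$$d_k^+(\min(X,X'))\le d_k(X)+d_k(X'),\qquad\|X^+\|\le2\|X\|.\tag{6}$$

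The first inequality follows from Jensen's inequality. The second follows from the first and (5), because $X^+=-\min(-X,0)$.

**Lemma 3.2.** For each $w\ge1$ there is a constant $C_w$ with the following property. Let $\ell_1,\dots,\ell_N$ be positive integers with $\sum_k2^{-\ell_k}\le1$. Let $H_k\ge0$ and $Y_k\in[0,1]$ be adapted, and let $n_k$ be the number of values of $Y_k$ on $\{H_k>0\}$. If the integers $w_k$ satisfy $\max(1,n_{k-1},n_k)\le w_k\le w$, then

$$\sum_{k=1}^N\ell_k^{\,1-w_k}\,E\big[H_k|\Delta Y_k|\big]\le C_w\big(\|H\|+\|HY\|\big).\tag{7}$$

**Proof.** We use induction on $w$. By scaling $H$, we may assume $\|H\|+\|HY\|=1$. Then $EH_k\le1$.

*Step 1: Centering removes one value.* Let $y_k=E[H_kY_k]/EH_k$, with $y_k=0$ if $EH_k=0$. We have

$$\Delta y_k\,EH_k=E\Delta(HY)_k-y_{k-1}E\Delta H_k,$$

$$\Delta\big(H(Y-y)\big)_k=\Delta(HY)_k-y_{k-1}\Delta H_k-H_k\Delta y_k .$$

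The first identity gives $\sum_k|\Delta y_k|\,EH_k\le1$. The second then gives $\|H(Y-y)\|\le2$.

Let $Z$ be either of the two sequences $(Y-y)^{\pm}\mathbf 1_{\{H>0\}}$. By (6), $\|HZ\|\le4$. A weighted mean lies between the smallest and the largest value. Therefore $Z_{k-1}$ and $Z_k$ each take at most $w_k-1$ *nonzero* values.

The events $\{H_{k-1}=0\}$ contribute at most $\sum_kd_k(H)\le1$ to the left side of (7). On $\{H_{k-1}>0,\,H_k>0\}$, the increment $|\Delta Y_k|$ is at most $|\Delta y_k|$ plus the sum of $|\Delta Z_k|$ over the two choices of $Z$. So it suffices to bound the left side of (7) with $Z$ in place of $Y$. If $w=1$, then $Z=0$ and we are done. Let $w\ge2$.

*Step 2: Reduction to upward moves.* Put

$$a_k=d_k(H)+d_k(HZ),\qquad x_k=E[H_kZ_k]\in[0,1],\qquad V_k=E[H_k(\Delta Z_k)^+].$$

Then $\sum_ka_k\le5$, $|\Delta x_k|\le a_k$ and $V_k\le x_k$. From $H_k\Delta Z_k=\Delta(HZ)_k-Z_{k-1}\Delta H_k$ we get $|E[H_k\Delta Z_k]|\le a_k$, and hence

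$$E[H_k|\Delta Z_k|]\le a_k+2V_k .$$

Call $k$ *heavy* if $x_k>2^{-\ell_k}$ and $x_{k-1}\ge x_k/2$. For the other $k$ we have $V_k\le2^{-\ell_k}+2a_k$, and these bounds add up to at most $11$. It remains to bound $\sum_{k\text{ heavy}}\ell_k^{1-w_k}V_k$.

*Step 3: Decomposition into scales.* For $r=0,1,\dots$ and $\varepsilon=2^{-r}$, define on $z\ge0$

$$h_r(z)=2\min(z,\varepsilon)-\min(z,2\varepsilon),$$

$$\bar h_r(z)=2\min(z,\varepsilon)-\min(z,\varepsilon/4)-\min(z,7\varepsilon/4).$$

The function $h_r$ is a tent which is positive exactly for $0<z<2\varepsilon$, and $\bar h_r=(h_r-\varepsilon/4)^+$. Let $g_r=\bar h_r/h_r\in[0,1]$, with $g_r=0$ where $h_r=0$.

Suppose $0\le z<z'$ and $\varepsilon/2<z'\le\varepsilon$. With $v=\max(z,\varepsilon/4)$,

$$h_r(z')\big(g_r(z')-g_r(z)\big)=\frac{\varepsilon}{4v}(z'-v)\ge\frac{z'-z}{8}.$$

Every $z'$ with $2^{-\ell_k}<z'\le1$ is covered by some $r<\ell_k$. Therefore

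$$V_k\le2^{-\ell_k}+8\sum_{r<\ell_k}u_{rk},\qquad u_{rk}:=E\big[H_kh_r(Z_k)\,|g_r(Z_k)-g_r(Z_{k-1})|\big].\tag{8}$$

*Step 4: Weights for the scales.* For $0<x\le1$, let $\tau(x)=1+\log_2(1/x)$ and

$$\omega_r(x)=\frac1{(r+1)^2}+\frac{\tau(x)}{(\tau(x)+r)^2}.$$

For $x=0$, omit the second term. Each of the two terms has sum at most $2$ over $r$. The derivative of the second term with respect to $\tau$ is at most $(r+1)^{-2}$ in absolute value. It follows that

$$\sum_r\omega_r(x)\le4,\qquad x'\sum_r|\omega_r(x')-\omega_r(x)|\le8|x'-x|.\tag{9}$$

Indeed, for $x\le x'/2$ the last sum is at most $4$. For $x>x'/2>0$ it is at most $2|\log_2(x'/x)|\le8|x'-x|/x'$.

Let $b_r>0$ be arbitrary and $W_k^{(r)}=H_k\min(Z_k,b_r)$. As $Z\le1$, we may assume $b_r\le1$, and (6) gives $d_k^+(W^{(r)})\le a_k$. Also $EW^{(r)}_k\le x_k$. The sequence $\omega_r(x)W^{(r)}$ has the increments

$$\omega_r(x_{k-1})\,\Delta W_k^{(r)}+\big(\omega_r(x_k)-\omega_r(x_{k-1})\big)W_k^{(r)}.$$

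By (9), $\sum_rd_k^+(\omega_r(x)W^{(r)})\le12a_k$. By (5), $\sum_r\|\omega_r(x)W^{(r)}\|\le120$.

Now set

$$H_k^{(r)}=\omega_r(x_k)H_kh_r(Z_k),\qquad Y_k^{(r)}=g_r(Z_k).$$

The formulas for $h_r$ and $\bar h_r$ and the triangle inequality give

$$\sum_r\big(\|H^{(r)}\|+\|H^{(r)}Y^{(r)}\|\big)\le(3+4)\cdot120=840.\tag{10}$$

*Step 5: The induction.* The set $\{H_k^{(r)}>0\}$ equals $\{0<Z_k<2^{1-r}\}$. So the pair $(H^{(r)},Y^{(r)})$ satisfies the hypothesis of the lemma for $w-1$, with the integers $w_{rk}=\max(1,w_k-1)$. We show that, after lowering some of these integers,

$$\ell_k^{1-w_k}u_{rk}\le18\,\ell_k^{1-w_{rk}}\,\omega_r(x_k)\,u_{rk}\qquad(k\text{ heavy},\ r<\ell_k).\tag{11}$$

Let $k$ be heavy and $\tau=\tau(x_k)$. Then $w_k\ge2$ and $\tau\le2\ell_k$.

Case (i): $r<\tau+1$. Here $\omega_r(x_k)\ge1/(9\tau)\ge1/(18\ell_k)$, and $w_{rk}=w_k-1$ gives (11).

Case (ii): $r\ge\tau+1$. Both $x_{k-1}$ and $x_k$ are at least $2^{-\tau}\ge2^{1-r}$. Since $EH_{k-1}$ and $EH_k$ are at most $1$, each of $Z_{k-1}$ and $Z_k$ takes a value that is at least $2^{1-r}$. The function $h_r$ vanishes at these values. If $w_k=2$, this forces $u_{rk}=0$. If $w_k\ge3$, we may lower $w_{rk}$ to $w_k-2$, and (11) follows from $\omega_r(x_k)\ge(r+1)^{-2}\ge\ell_k^{-2}$.

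Finally, $\omega_r(x_k)u_{rk}=E[H_k^{(r)}|\Delta Y_k^{(r)}|]$. So (8), (10), (11) and the induction hypothesis yield

$$\sum_{k\text{ heavy}}\ell_k^{1-w_k}V_k\le1+8\cdot18\cdot840\,C_{w-1}.\qquad\square$$

We apply this to the *two-point instance* $S=\{-1,1\}$ with $f(i)=-\delta i$, $\delta>0$.

**Lemma 3.3.** For each $w$ there is a constant $c_w>0$ with the following property. Let $\ell_1,\dots,\ell_N$ be positive integers such that

$$\sum_k2^{-\ell_k}\le1\qquad\text{and}\qquad\delta\,\ell_k^{\,w-1/2}\le c_w\sigma_k\quad(1\le k\le N).$$

Then every rule of width $w$, started from the uniform distribution on the two-point instance, satisfies $P(I_N\notin S_{opt})\ge1/4$.

**Proof.** Let $U_k$ be the register content after step $k$. Let $\phi_k(i,u)$ be the expectation of $I_N$ when the rule is continued from the state $(i,u)$ at time $k$ *with the cost function $f\equiv0$*. The rule does not see the names of the solutions, so $\phi_k(-i,u)=-\phi_k(i,u)$.

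Now run the rule with the true costs. Let $\mathcal F_k$ be generated by the states up to time $k$, and put

$$M_k=\phi_k(I_k,U_k),\qquad Y_k=|M_k|,\qquad D=\sum_{k=1}^Nd_k(M).$$

Then $Y_k$ takes at most $w$ values. Since $EM_0=0$ and $M_N=I_N$, we have $EI_N\le D$. It suffices to show $D\le1/2$.

Put $\varepsilon=\sqrt2\,c_w$ and assume $\varepsilon\le1/3$. Given $\mathcal F_{k-1}$, the law of the two observations under $f\equiv0$ has the density

$$\Lambda=\exp(b\zeta-b^2/2),\qquad b=\sqrt2\,\delta/\sigma_k\le\varepsilon\,\ell_k^{1/2-w},$$

with respect to their true law, where $\zeta$ is standard normal under the true law. The definition of $\phi$ gives $E_{k-1}[\Lambda\,\Delta M_k]=0$. Hence

$$E_{k-1}\Delta M_k=E_{k-1}[(1-\Lambda)\,\Delta M_k].$$

On $\{|\zeta|\le2\sqrt{\ell_k}\}$ we have $|\log\Lambda|\le3\varepsilon\ell_k^{1-w}\le1$, so $|1-\Lambda|\le6\varepsilon\ell_k^{1-w}$. The complement has probability at most $e^{-2\ell_k}$. There we use the Cauchy–Schwarz inequality, with $|\Delta M_k|\le2$ and $E(1-\Lambda)^2=e^{b^2}-1\le2\varepsilon^2$. Its contribution to $d_k(M)$ is thus at most $3\varepsilon2^{-\ell_k}$. Summation gives

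$$D\le6\varepsilon\sum_{k=1}^N\ell_k^{1-w}E|\Delta M_k|+3\varepsilon.\tag{12}$$

Let $\chi=1$ if $M_{k-1}\ge0$, and $\chi=-1$ otherwise. Then $\chi\Delta M_k\le\Delta Y_k$ and $|\Delta M_k|=2(\chi\Delta M_k)^+-\chi\Delta M_k$. Consequently,

$$E|\Delta M_k|\le2E|\Delta Y_k|+d_k(M).$$

Apply Lemma 3.2 with $H_0=\dots=H_N=1$ and $w_k=w$. Here $\|H\|=2$, and $\|Y\|\le4\|M\|\le4(D+2)$ by (6). So (12) implies

$$D\le6\varepsilon\big(2C_w(4D+10)+D\big)+3\varepsilon .$$

If $\varepsilon$ is small enough in terms of $w$ alone, this forces $D\le1/2$. □

We can now prove the main result.

**Theorem 3.1.** Let $w\ge1$, and let the noise be normal with an arbitrary given sequence of standard deviations $\sigma_k>0$.

(a) If (1) holds, there is a rule of width $w$, depending only on $(\sigma_k)$, under which the distribution of $I_k$ converges to $q^*$ for every instance and every initial distribution.

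(b) If (1) fails, there is a two-point instance on which every rule of width $w$, started uniformly, has $P(I_k\notin S_{opt})\ge1/4$ for all $k$.

**Proof.** Let $p=2/(2w-1)$.

(a) We construct stages $m=1,2,\dots$ one after the other. For fixed $m$, let $K_L=\{k:(m\sigma_k)^p\le L\}$. There are infinitely many integers $L$ with $|K_L|\ge e^{3wL}$, since otherwise the series (1) would converge for $\lambda=4wm^p$.

Choose such an $L\ge m^2$, large enough for two further requirements. The relative error in Lemma 3.1 is at most $e^{-m^2}$, and at least $2e^{2wL}$ steps of $K_L$ lie after the previous stage. All steps of $K_L$ have $\sigma_k\le s$. In these steps, the rule can therefore add independent normal noise to $\tilde f_k(i)$ and obtain an $\mathcal N(f(i),s^2)$ observation.

Stage $m$ uses the next steps of $K_L$ to run the test of Lemma 3.1 exactly $\lceil e^{2L}\rceil$ times, always on the current solution. In the last step of each test, the rule moves to the proposed neighbor if and only if the test succeeds, and it resets the register. It never moves at other times. In steps outside $K_L$ it leaves the register unchanged.

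For $m\ge\max|f|$, each test is one transition of the form (2), with $\alpha=1$ and $\kappa=e^{-L}\le e^{-m^2}$. The numbers $\kappa$ of the stage add up to at least $e^L\ge e^{m^2}$. Lemma 2.2 gives the assertion.

(b) The series (1) converges for some $\lambda$. By dominated convergence, we can increase $\lambda$ until its sum is at most $1/e$. Then $\lambda\sigma_k^p\ge1$ for all $k$. The integers $\ell_k=\lceil2\lambda\sigma_k^p\rceil$ satisfy

$$\sum_k2^{-\ell_k}\le1,\qquad\ell_k^{w-1/2}\le(3\lambda)^{w-1/2}\sigma_k .$$

With $\delta=c_w(3\lambda)^{1/2-w}$, Lemma 3.3 applies for every $N$. □

**Remark 1.** For nondecreasing $\sigma_k$, condition (1) is equivalent to

$$\liminf_{k\to\infty}\ \sigma_k/(\log k)^{w-1/2}=0 .$$

If the lower limit is positive and $\lambda$ is large, the terms of (1) are eventually below $k^{-2}$. Conversely, the terms of a convergent series with nonincreasing terms are eventually below $1/k$.

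**Remark 2.** Let $\sigma_k=\sigma$ be constant and $N\ge2$. Lemma 3.3 with $\ell_k=\lceil\log_2N\rceil$ shows that after $N$ steps, every rule of width $w$ still errs with probability at least $1/4$ on a cost gap of order $\sigma/(\log N)^{w-1/2}$.

**Remark 3.** A polylogarithmic barrier remains if the algorithm sees the names of the solutions or stores several of them. Suppose it has $W$ states in total on the two-point instance and observes each cost once per step. Repeat the proof of Lemma 3.3 with $Y=(1+M)/2$ and with $W$ in place of $w$. It shows that, for both cost functions $f(i)=\pm\delta i$, the value $EI_N$ is within $1/2$ of its value for $f\equiv0$. So (1), with $W$ in place of $w$, is necessary for convergence. By contrast, a stored real-valued weighted average solves these instances whenever $\sum_k\sigma_k^{-2}=\infty$.

## 4 Extension to Peakedness Classes

We now return to width one and drop the assumption that the noise law is known. In the terminology of Birnbaum [2], $\mu$ is *more peaked around zero* than $\nu$ if $\mu(\,]-t,t[\,)\ge\nu(\,]-t,t[\,)$ for all $t>0$.

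Let $\nu_1,\nu_2,\dots$ be arbitrary distributions on the real line. We call the noise *admissible* if, for each $k$, the differences $\epsilon_{jk}-\epsilon_{ik}$ $(i\ne j)$ have a common symmetric distribution which is more peaked around zero than $\nu_k$. Theorem 4.1 of [10] treats the case $\nu_k=\mathcal N(0,s_k^2)$ with $s_k=O(k^{-\gamma})$, $\gamma>1$.

The decisive quantity is the first integer at which the tail of $\nu_k$ drops below a given exponential. Put

$$T_k(t)=1-\nu_k(\,]-t,t[\,),\qquad t_k(\lambda)=\min\{t\in\{1,2,\dots\}:T_k(t)\le e^{-\lambda t}\},$$

with $\min\emptyset=\infty$ and $e^{-\infty}=0$.

**Theorem 4.1.** A rule of width one that is convergent for every admissible noise exists if and only if

$$\sum_{k=1}^\infty e^{-\lambda t_k(\lambda)}=\infty\qquad\text{for all }\lambda>0.\tag{13}$$

If (13) holds, convergence to $q^*$ is achieved by the acceptance probabilities

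$$\exp\left(-\frac{(\tilde f_k(j)-\tilde f_k(i)+\theta_k)^+}{c_k}\right),\tag{14}$$

with temperatures $c_k$ and penalties $\theta_k\in[0,\infty]$ that depend only on $(\nu_k)$. If (13) fails, a single admissible noise defeats all rules of width one on the triangle with gap $1$.

**Proof.** Assume (13). In stage $m$, let

$$\lambda=5m^2,\qquad c_k=2/m,\qquad\theta_k=t_k(\lambda)+2m .$$

End the stage as soon as its numbers $e^{-\lambda t_k(\lambda)}$ add up to at least $e^{m^2}$. By (13), every stage is finite.

If $t_k(\lambda)=\infty$, the step rejects, and (2) holds with $\kappa=0$. Otherwise, write $t=t_k(\lambda)$, $d=f(j)-f(i)$ and $\xi=\epsilon_{jk}-\epsilon_{ik}$. For large $m$ we have $|d|\le2m$, so $d+\xi+\theta_k>0$ on $\{|\xi|<t\}$. The complement of this event has probability at most $e^{-\lambda t}\le1/2$. The expectation of (14) therefore equals $\kappa e^{-md/2}+r$, where

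$$\kappa=e^{-m^2}E\big[e^{-m(\xi+t)/2};\ |\xi|<t\big],\qquad0\le r\le e^{-\lambda t}.$$

The number $\kappa$ is unknown to the rule, but it is the same for all edges. It satisfies

$$e^{-m^2}\ge\kappa\ge\tfrac12e^{-m^2-mt}\ge e^{-3m^2t}\ge e^{-\lambda t}.$$

The relative error $r/(\kappa e^{-md/2})$ is at most $e^{-2m^2t+m^2}\le e^{-m^2}$. So Lemma 2.2 applies with $\alpha=1/2$.

Conversely, let the series (13) converge for some $\lambda$, and write $t_k=t_k(\lambda)$. Put $\rho=e^{-2\lambda}/4$. Let $G$ be integer-valued with $P(G=v)$ proportional to $\rho^{|v|}$. Then $P(|G|\ge a)\le2\rho^a$ for $a>0$. Let the $\epsilon_{ik}$ be independent and distributed as $G\,\mathbf 1_{\{|G|<t_k/2\}}$.

The differences $\xi$ are symmetric and integer-valued, with $|\xi|<t_k$. For integers $1\le v<t_k$, the minimality of $t_k$ gives

$$P(|\xi|\ge v)\le4\rho^{\lceil v/2\rceil}\le e^{-\lambda v}<T_k(v).$$

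Hence $P(|\xi|\ge t)\le T_k(\lceil t\rceil)\le T_k(t)$ for all real $t>0$, and the noise is admissible.

Consider the triangle with gap $1$. Without the truncation, a downhill proposal would show the pair $(1+G,G')$ and an uphill proposal the pair $(G,1+G')$, where $G'$ is an independent copy of $G$. Each point has at least $\rho^2$ times as much probability under the second law as under the first. The truncation changes each acceptance probability by at most $4\rho^{t_k/2}\le4e^{-\lambda t_k}$. So every rule of width one satisfies

$$b_k\ge\rho^2a_k-8e^{-\lambda t_k}.$$

Choose $k_0$ with $\sum_{k>k_0}8e^{-\lambda t_k}\le\rho^2/2$, and start at a non-optimal solution. With probability at least $2^{-k_0}$, the optimum is not proposed in the first $k_0$ steps. Lemma 2.3 now gives $P(I_N\notin S_{opt})\ge2^{-k_0}\rho^2/2$ for all $N>k_0$. □

**Corollary 4.1.** Let $\nu_k$ be the law of $s_kX$, where $s_k>0$. Then (13) is equivalent to

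(i) $\sum_ke^{-\lambda s_k^2}=\infty$ for all $\lambda>0$, if $X$ is standard normal;

(ii) $\sum_ke^{-\lambda s_k}=\infty$ for all $\lambda>0$, if $X$ is bounded and not almost surely zero, for example rectangular or triangular;

(iii) $\liminf_ks_k=0$, if $X$ has the standard Laplace distribution.

**Proof.** Since $t_k(\lambda)$ is nondecreasing in $\lambda$, only large $\lambda$ matter.

In case (i), $\frac12e^{-t^2/s_k^2}\le T_k(t)\le e^{-t^2/(2s_k^2)}$. Hence $s_k^2\le t_k(\lambda)\le2\lambda s_k^2+1$ for $\lambda\ge2$.

In case (ii), choose $b,B>0$ with $|X|\le B$ and $P(|X|\ge b)>0$. Then $bs_k\le t_k(\lambda)\le Bs_k+1$ as soon as $e^{-\lambda}<P(|X|\ge b)$.

In case (iii), $T_k(t)=e^{-t/s_k}$. So $t_k(\lambda)=1$ if $s_k\le1/\lambda$, and $t_k(\lambda)=\infty$ otherwise. □

In particular, for the normal reference laws of [10], adding a penalty and adapting the schedule replaces the condition $s_k=O(k^{-\gamma})$ by $s_k=o(\sqrt{\log k})$. Comparison with Theorem 3.1 shows that the whole peakedness class has the same criterion as the normal law alone.

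## 5 Finite-Time Behavior at Constant Variance

Without noise, the best cooling schedules achieve an error probability that decays like a power of the horizon $N$ (Catoni [5]). With constant normal noise, no rule of width one can guarantee this. For nonconstant $f$, the *gap* is the difference between its two smallest distinct values.

**Theorem 5.1.** Let the noise be $\mathcal N(0,\sigma^2)$-distributed in every step.

(a) On the triangle with gap $\delta$, started at a non-optimal solution, every rule of width one satisfies, for every $N\ge1$,

$$P(I_N\notin S_{opt})\ge\frac14\exp\left(-\frac{2\delta}{\sigma}\sqrt{\log N}-\frac{\delta^2}{\sigma^2}\right).$$

(b) There are rules of width one, depending only on $N$ and $\sigma$, such that on every fixed instance with gap $\delta$ and for every start,

$$P(I_N\notin S_{opt})\le\exp\left(-(2-o(1))\,\frac{\delta}{\sigma}\sqrt{\log N}\right)\qquad(N\to\infty).$$

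**Proof.** (a) The observed pair of an uphill proposal has the density $\exp(b\zeta-b^2/2)$ with respect to that of a downhill proposal. Here $b=\sqrt2\,\delta/\sigma$, and $\zeta$ is standard normal under the downhill law. Put $z=\sqrt{2\log N}$ and $c=\frac12\exp(-bz-b^2/2)$. Restricting to $\{\zeta\ge-z\}$ gives

$$b_k\ge c\,(a_k-\Phi(-z))\ge ca_k-\frac{c}{2N}.$$

Lemma 2.3 yields the lower bound $c/2$.

(b) We use the rule of Ceperley and Dewing [6], which is (14) with $c_k=1/\beta$ and $\theta_k=\beta\sigma^2$. For $N\ge3$, choose $\beta>0$ by

$$\beta^2\sigma^2/4=\log N-(\log N)^{2/3}.$$

Let $s=\sqrt2\,\sigma$. A normal integration, as in Lemma 3.2 of [10], shows that a move with true cost difference $d$ is accepted with probability

$$a(d)=\Phi\left(-\frac{\beta s}{2}-\frac ds\right)+e^{-\beta d}\,\Phi\left(-\frac{\beta s}{2}+\frac ds\right).$$

Thus $a(d)=e^{-\beta d}a(-d)$, and $\pi_\beta$ is stationary. Moreover, $a(d)=\kappa e^{O(\beta)}$ with $\kappa=e^{-\beta^2\sigma^2/4}$. For large $N$, the transition matrix therefore has the form $\mathrm{Id}+\kappa Q$ of Lemma 2.1, with $B=e^{O(\beta)}$. Since

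$$N\kappa g\ge\exp\left((\log N)^{2/3}-O(\sqrt{\log N})\right)\ge\log N$$

for large $N$, the distribution of $I_N$ is within $4/N$ of $\pi_\beta$ in the $\ell^1$-norm. Finally, $\pi_\beta(S\setminus S_{opt})=O(e^{-\beta\delta})$, and $\beta=(2-o(1))\sqrt{\log N}/\sigma$. □

## 6 Conclusion

The increasing precision required in [10] is not forced by the small storage of the algorithm. Under normal or more peaked symmetric noise, a penalized rule with the same storage converges at constant variance, and even at slowly growing variance. The limit that storage itself imposes is given exactly by (1) for normal noise and by (13) for peakedness classes at width one. The convergent rules constructed here serve to locate this limit, and they are slow. Remark 2 and Theorem 5.1 show that, at constant variance, slowness cannot be avoided.

Two questions remain open. We do not know the analogue of (13) for $w\ge2$, because the nested tests of Lemma 3.1 must be calibrated to a known noise law. Also, our constants $C_w$ grow exponentially in $w$, so a finer analysis is needed for registers whose size increases during the run.

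## References

[1] Ball, R. C., Fink, T. M. A., Bowler, N. E., Stochastic annealing, *Phys. Rev. Lett.* 91, 030201 (2003).

[2] Birnbaum, Z. W., On random variables with comparable peakedness, *Ann. Math. Statist.* 19, pp. 76–81 (1948).

[3] Bouttier, C., Gavra, I., Convergence rate of a simulated annealing algorithm with noisy observations, *J. Machine Learning Research* 20(4), pp. 1–45 (2019).

[4] Brody, J., Verbin, E., The coin problem and pseudorandomness for branching programs, *Proc. 51st IEEE Symp. on Foundations of Computer Science* (2010).

[5] Catoni, O., Rough large deviation estimates for simulated annealing: application to exponential schedules, *Annals of Probability* 20, pp. 1109–1146 (1992).

[6] Ceperley, D. M., Dewing, M., The penalty method for random walks with uncertain energies, *J. Chem. Phys.* 110, 9812 (1999).

[7] Cohen, G., Ganor, A., Raz, R., Two sides of the coin problem, *Electronic Colloquium on Computational Complexity*, Report TR14-023 (2014).

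[8] Cover, T. M., Hypothesis testing with finite statistics, *Ann. Math. Statist.* 40, pp. 828–835 (1969).

[9] Gelfand, S. B., Mitter, S. K., Simulated annealing with noisy or imprecise energy measurements, *J. Optimization Theory and Applications* 62, pp. 49–62 (1989).

[10] Gutjahr, W. J., Pflug, G. Ch., Simulated Annealing for noisy cost functions, *J. Global Optimization* 8, pp. 1–13 (1996).

[11] Hajek, B., Cooling schedules for optimal annealing, *Math. of Operations Research* 13, pp. 311–329 (1988).

[12] Hellman, M. E., Cover, T. M., Learning with finite memory, *Ann. Math. Statist.* 41, pp. 765–782 (1970).

[13] Kirkpatrick, S., Gelatt, C. D., Vecchi, M. P., Optimization by simulated annealing, *Science* 220, pp. 671–680 (1983).

[14] Rao, K. M., Quasi-martingales, *Math. Scand.* 24, pp. 79–92 (1969).

[15] Roenko, N., Simulated Annealing under uncertainty, Technical Report, Inst. f. Operations Research, Univ. Zürich (1990), as described in [10].

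[16] Steinberger, J., The distinguishability of product distributions by read-once branching programs, *Proc. 28th IEEE Conf. on Computational Complexity* (2013).
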